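# Speciation in Diffusion Models with Critical Classes: Anomalous Exponents and the Loss of a Sharp Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** During the backward process of a diffusion model, a trajectory commits to a class of the data. For classes with finite correlation length, existing theory places this speciation in a window of bounded width around $\frac12\log N$ or $\frac14\log N$. We develop a rigorous theory for classes with infinite correlation length, where the class can be decided long after the large-scale structure of the sample has formed. For classes built on an arbitrary ferromagnet, we derive a non-perturbative criterion involving the whole covariance spectrum. If correlations decay as $|x|^{-2\Delta}$ in dimension $d>4\Delta$, classes whose moments first differ at order $k+1$ speciate at time $\log N/(2k+2\rho)+O(1)$, where $\rho=2\Delta/(d-2\Delta)$. We then solve mixtures of two-dimensional Ising models near the critical temperature. There speciation is no longer sharp. The information about temperature decreases linearly in time, as $\frac{64}{7\pi}N(\frac7{16}\log N-t)_++O(N)$. Free entropy differences converge to a Brownian motion indexed by the diffusion time itself, and commitment can take a time of order $\log N$.

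## 1. Introduction

A diffusion model samples a distribution $P(a)$ on $\mathbb R^N$ by reversing the Ornstein–Uhlenbeck process
$$dx_t=-x_t\,dt+\sqrt2\,dW_t,\qquad x_0=a\sim P .$$
When $P$ is a mixture of classes, a backward trajectory at some point commits to one of them. This event is called speciation [2,3]. Related descriptions use critical windows [4] and class entropies [5].

For classes with separated means, speciation occurs at $t_S=\frac12\log N$, when the top eigenvector of the covariance emerges from the noise [2]. Achilli, Benedetti, Biroli and Mézard [1] treated general classes by comparing free entropy differences with their fluctuations. Expanding in $e^{-t}$, they found $t_S=\frac14\log N$ for classes that differ in covariance, and worked out mixtures of Ising chains at different temperatures. In their theory each transition has bounded width, and successive transitions are a bounded time apart.

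That theory is stated for classes with finite correlation length. Scale-invariant data, of which natural images are the usual example, do not meet this condition. Their long wavelengths emerge early, so a class decided later is decided inside a sample that is already far from white noise. No expansion in $e^{-t}$ is then available.

In this work we treat this regime and obtain three results.

1. **A non-perturbative criterion** (Theorems 1 and 2). It holds for classes built on any ferromagnet, at any temperature and in any dimension. At criticality it gives speciation exponents that depend on a scaling dimension, such as $\frac7{16},\frac7{30},\frac7{44},\dots$ for the planar Ising model.
2. **Diffusion time is a length scale** (Theorem 3). In the critical planar Ising model, the noise at time $t$ erases fluctuations below the length $e^{8t/7}$. Above that length, every spatial sum of local observables can be recovered from $x_t$ up to a central-limit error.
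3. **Speciation need not be sharp** (Theorem 4 and Corollary 5). We compute the limiting attribution law for the two-dimensional, near-critical version of the Ising mixture of [1]. Its window diverges.

Two recent works consider long-range structure from other angles: mode formation in correlated random landscapes [6], and training at criticality [7]. The analogy between diffusion and renormalization is discussed in [8]. The exponent $8/7$ is known for the critical Ising model in an *independent* random field [9,10], whereas our field is correlated with the spins. The accumulation of energy fluctuations over scales also underlies the singularity results of [11]. We borrow the use of the Ding–Song–Sun inequality [12] along a Gaussian flow from [13], and the disagreement representation of covariances from [15], which is used at criticality in [10].

Proofs are in the appendices. Throughout, $c$ and $C$ are positive constants independent of $N$ and $t$.

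## 2. Bayes attribution and the posterior ferromagnet

Let $P=\sum_r w_rP_r$, and let $P_r(x;t)$ be the density of $x_t$ when $a\sim P_r$. Following [1], the Bayes attribution is $P(r\mid x;t)\propto w_rP_r(x;t)$. It is determined by the free entropy differences $\log P_r(x;t)-\log P_{r'}(x;t)$. For two classes, put
$$\mathsf d(t)=\tfrac12\int|P_1(x;t)-P_2(x;t)|\,dx .$$
This function is non-increasing. With equal weights, the misattribution probability is $(1-\mathsf d(t))/2$. We write $t_S=T+O(1)$ if $\mathsf d(t)\to1$ whenever $T-t\to\infty$, and $\mathsf d(t)\to0$ whenever $t-T\to\infty$.

Observing $x_t$ is equivalent to observing
$$y=\sqrt s\,a+z,\qquad s=\frac1{e^{2t}-1},\qquad z\sim\mathcal N(0,I).$$

A *ferromagnet* is a law on $\{\pm1\}^N$ proportional to $\exp\sum J_{ii'}\sigma_i\sigma_{i'}$ with $J\ge0$. Let $G_{ii'}=\mathbb E\,\sigma_i\sigma_{i'}$. Given $\sqrt s\,\sigma+z$, the posterior $\langle\cdot\rangle_s$ is the same ferromagnet in a random field. We use three facts about it.

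First, in any external field $h\in[-\infty,\infty]^N$, the FKG and Ding–Song–Sun [12] inequalities give
$$0\le \operatorname{Cov}_h(\sigma_i,\sigma_{i'})\le G_{ii'}. \tag{1}$$

Second, the stochastic localization identity (see [14]) states that, for any function $F$ of the spins,
$$\frac{d}{ds}\,\mathbb E\langle F\rangle_s^2=\mathbb E\sum_i\operatorname{Cov}_s(F,\sigma_i)^2. \tag{2}$$
It holds for any prior, and the sum runs over the observed sites. If the posterior covariance of these sites always has operator norm at most $\chi$, the right side is at most $\chi\operatorname{Var}F$. Hence
$$\operatorname{Var}\langle F\rangle_s\le s\chi\operatorname{Var}F. \tag{3}$$

Third, the Bayes estimator is at least as good as the best linear one. So the mean posterior covariance $\bar A_s$ satisfies
$$\bar A_s\preceq G(I+sG)^{-1}\preceq I/s. \tag{4}$$

## 3. A non-perturbative criterion for speciation

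We first consider two classes that share a latent ferromagnet $\sigma$ and render it differently. Fix a probability measure $\nu$ on $[-1,1]$ and functions $g_1,g_2$ with $|g_r|\le1$ and $\int g_r\,d\nu=0$. In class $r$, given $\sigma$, the coordinates $a_i$ are independent with law
$$(1+\sigma_i\,g_r(a))\,\nu(da).$$
Put $b_{r,l}=\int a^lg_r\,d\nu$, and let $k$ be the first index with $b_{1,k}\ne b_{2,k}$. We assume
$$b_{1,1}b_{1,k}\ne b_{2,1}b_{2,k}.$$
For $k\ge2$, this only says that the common value $b_1$ of $b_{r,1}$ is nonzero.

The two classes have the same single-site law $\nu$ and the same joint moments up to total degree $k$. An example for $k\ge2$ is $\nu$ uniform and $g_{1,2}=(a\pm\mathsf P_k(a))/2$, with $\mathsf P_k$ the Legendre polynomial.

Let $\lambda$ run over the eigenvalues of $G$, and define
$$\Psi(s)=\sum_\lambda\frac{s^{k+1}\lambda^2}{1+s\lambda},\qquad \Gamma(s)=1+\log(1+s\lambda_{\max}).$$

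**Theorem 1.** Suppose that, for a fixed $c_0>0$, there are $c_0N$ disjoint pairs of sites with $G_{ii'}\ge c_0$. Then for all $s\le1$,
$$c\,\min\{1,\Psi/\Gamma\}\le\mathsf d(t)\le C\sqrt{\Gamma\Psi}.$$
The constants depend only on $\nu,g_1,g_2,c_0$.

The hypothesis holds for every nearest-neighbour lattice model at fixed finite temperature, including the critical three-dimensional one. Since $\Gamma\le C\log N$ and $\Psi(s)/s$ is increasing, the criterion
$$\Psi(s)=1$$
locates the onset of class information up to $O(\log\log N)$.

Its two limits are familiar. If $\lambda_{\max}$ is bounded, it gives $\frac{\log N}{2(k+1)}$, which for $k=1$ is the time found in [1]. If $\lambda_{\max}\asymp N$, it gives $\frac{\log N}{2k}$, which for $k=1$ is the time found in [2].

### 3.1 Large $N$ behavior at a critical point

**Theorem 2.** Let the sites form the torus $(\mathbb Z/L\mathbb Z)^d$. Suppose that $G_{ii'}\asymp(1+|i-i'|)^{-2\Delta}$ with $0<\Delta<d/4$. Then
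$$t_S=\frac{\log N}{2(k+\rho)}+O(1),\qquad \rho=\frac{2\Delta}{d-2\Delta}\in(0,1).$$

The hypothesis is known for the critical planar Ising model, with $\Delta=1/8$. Thus
$$t_S=\frac{7}{14k+2}\log N+O(1).$$

For $k\ge2$ this is outside the reach of perturbation theory, because $s\lambda_{\max}$ is a positive power of $N$ at time $t_S$. Keeping only the first differing moment would give the criterion $s^{k+1}\operatorname{tr}G^2=1$. For $k=2$ that predicts $\frac7{24}\log N$, whereas the answer is $\frac7{30}\log N$.

## 4. Speciation without a sharp transition: 2D Ising mixtures

We now let the classes differ in temperature. On the torus $(\mathbb Z/L\mathbb Z)^2$, with $L=2^n$ and $N=L^2$, let
$$P_\beta(\sigma)\propto e^{\beta H(\sigma)},\qquad H=\sum_e\varepsilon_e,\qquad \varepsilon_{\{i,i'\}}=\sigma_i\sigma_{i'},$$
where $e$ runs over nearest-neighbour edges. The data are the spins, $a=\sigma$.

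The critical class separates from any fixed $\beta<\beta_c$ at time $t_*+O(1)$, where
$$t_*=\tfrac7{16}\log N$$
(see Appendix A.4). We study what happens between times $0$ and $t_*$. From now on $\beta$ lies in the *critical window* $|\beta-\beta_c|\le c_1/L$, with $c_1$ a small absolute constant.

### 4.1 Diffusion time as a length scale

For $0\le j\le n$, let $\mathbb G_j$ be the grid of sites having at least one coordinate divisible by $2^j$. Let $\mathcal S_j$ be the $\sigma$-field generated by its spins. The closed squares of this grid are the *$j$-blocks*.

**Theorem 3.** The following hold uniformly in the critical window.

(a) For every function $F$ of the spins and every value of the spins on $\mathbb G_j$,
$$\operatorname{Var}\big(\mathbb E[F\mid y,\mathcal S_j]\,\big|\,\mathcal S_j\big)\le Cs\,2^{7j/4}\operatorname{Var}(F\mid\mathcal S_j).$$

(b) Suppose $s\,2^{7j/4}\ge1/4$. For each $j$-block $B$, let $F_B$ be any function of the spins in $B$. Then
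$$\mathbb E\operatorname{Var}\Big(\sum_BF_B\,\Big|\,y\Big)\le C\sum_B\operatorname{Var}F_B .$$

The two parts meet at $2^j\asymp s^{-4/7}\asymp e^{8t/7}$. Part (b) is the harder one, since $F_B$ need have no relation to the block magnetization.

### 4.2 Two temperatures

Define
$$V(t)=\frac{64}{7\pi}\,N\,(t_*-t)_+ .$$

**Theorem 4.** Suppose $L(\beta-\beta_c)\to0$, $\delta>0$ and $L\delta\to0$.

(i) The Fisher information about $\beta$ contained in $x_t$ is $V(t)+O(N)$, uniformly in $t>0$.

(ii) For the classes $P_\beta$ and $P_{\beta+\delta}$,
$$\sup_{t>0}\Big|\,\mathsf d(t)-\operatorname{erf}\Big(\delta\sqrt{V(t)/8}\Big)\Big|\to0 .$$

(iii) Let the trajectory start from $P_\beta$. Take finitely many times $t_l$ with $\delta^2V(t_l)\to v_l<\infty$, and finitely many real numbers $\mu$. Then, jointly in distribution,
$$\log\frac{P_{\beta+\mu\delta}(x_{t_l};t_l)}{P_\beta(x_{t_l};t_l)}\ \Longrightarrow\ \mu\,\mathsf B_{v_l}-\tfrac12\mu^2v_l ,$$
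where $\mathsf B$ is a standard Brownian motion.

The criterion of [1] equates the mean free entropy difference with $K$ standard deviations. Applied to the limit law in (iii), it gives
$$t_S=\frac7{16}\log N-\frac{7\pi K^2}{16\,N\delta^2}. \tag{5}$$
For finite correlation length, changing $K$ shifts $t_S$ by a constant. Here the shift diverges. For $\delta=\kappa/\sqrt{N\log N}$ it changes the leading order, and commitment is spread over the whole interval $(0,t_*)$.

There is a heuristic explanation. If the energy has scaling dimension $\Delta_\varepsilon$, fluctuations at length $R$ carry information of order $N\delta^2R^{d-2\Delta_\varepsilon}$. The planar Ising model has $\Delta_\varepsilon=d/2$, the marginal case of the Harris criterion. Every octave of lengths then carries the same information, and the backward process reveals octaves at a constant rate.

### 4.3 Several temperatures

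Recall the U-turn experiment of [1]. One diffuses a sample of class $r$ up to time $t$, runs the backward process, and attributes the result to a class.

**Corollary 5.** Take finitely many classes $\beta_r=\beta_c+\mu_r\delta$, with fixed distinct $\mu_r$ and fixed weights $w_r>0$. Suppose $N\delta^2\to0$ and $N\delta^2\log N\to\infty$. Then at every fixed time the classes are attributed correctly with probability tending to one. For fixed $v>0$ and
$$t=t_*-\frac{7\pi v}{64N\delta^2},$$
the probability that a U-turn from class $r$ ends in class $r'$ converges to
$$\mathbb E\;\frac{w_{r'}\exp\big[(\mu_{r'}-\mu_r)\mathsf B_v-\frac12(\mu_{r'}-\mu_r)^2v\big]}{\sum_{q}w_{q}\exp\big[(\mu_{q}-\mu_r)\mathsf B_v-\frac12(\mu_{q}-\mu_r)^2v\big]} .$$

These classes therefore form a proper decomposition in the sense of [1]. Both the widths of their speciation windows and the gaps between distinct times (5) are of the diverging order $1/(N\delta^2)$.

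## 5. Conclusions

Infinite correlation length changes the theory of speciation in two ways. The coefficient of $\log N$ becomes a function of a critical exponent. And when the difference between classes is spread evenly over length scales, the sharp transition gives way to a gradual commitment, which we computed exactly for the planar Ising model.

Some cases remain open. For an arbitrary ferromagnet, Theorem 1 shows that a positive amount of class information appears, but not that $\mathsf d\to1$. Theorem 2 applies to the three-dimensional critical point only if its two-point function obeys the expected power law. Theorem 4 does not cover the crossover $L\delta\asymp1$.

## Appendix A. Classes built on a ferromagnet

We may assume $s\le1$.

### A.1 The overlap

Let $Q(s)=\mathbb E\sum_i\langle\sigma_i\rangle_s^2$ for the observation $\sqrt s\,\sigma+z$, and put $W_s=\int_0^s\bar A_u\,du$. By (2),
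$$Q'(s)=\mathbb E\sum_{i,i'}\operatorname{Cov}_s(\sigma_i,\sigma_{i'})^2,$$
which is at most $\operatorname{tr}(G\bar A_s)$ by (1). Also $Q(s)=\operatorname{tr}(G-\bar A_s)$. By (4), $0\preceq W_s\preceq\log(I+sG)$. Using $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$, we obtain
$$s^{-k}\Psi\le Q(s)\le\operatorname{tr}(GW_s)\le s^{-k}\Gamma\Psi. \tag{6}$$
Since $\operatorname{tr}G=N$, Jensen's inequality also gives $Q(s)\ge Ns/2$.

Under the hypothesis of Theorem 2, split the sum for $Q'(u)$ at distance $R=u^{-1/(d-2\Delta)}$. Use (1) for near pairs. For far pairs use (1) and $\sum_{i,i'}(\bar A_u)_{ii'}\le N/u$. This gives
$$Q'(u)\le CN\big(R^{d-4\Delta}+R^{-2\Delta}/u\big)\le CNu^{\rho-1},\qquad\text{so}\qquad Q(s)\le CNs^\rho. \tag{7}$$

### A.2 When the classes are merged

**Lemma A1.** $\mathsf d(t)^2\le Cs^kQ(s)$.

*Proof.* Let $\varphi$ be the standard Gaussian density, and set
$$p(y)=\int\varphi(y-\sqrt s\,a)\,\nu(da),\qquad \theta_g(y)=\frac1{p(y)}\int\varphi(y-\sqrt s\,a)\,g(a)\,\nu(da).$$
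For the rendering $g$, the $y_i$ are independent given $\sigma$, with densities $(1+\sigma_i\theta_g)p$.

This observation can be simulated from $\sqrt s\,\sigma+z$. At each site, draw $a_\pm\sim(1\pm g)\nu$ and put $\alpha=(a_+-a_-)/2$. With $z'$ an independent standard Gaussian, output
$$\alpha(\sqrt s\,\sigma_i+z_i)+\sqrt s\,(a_++a_-)/2+\sqrt{1-\alpha^2}\,z'.$$

*Case $k=1$.* The relative entropy of either class with respect to $p^{\otimes N}$ is at most the corresponding quantity for $\sqrt s\,\sigma+z$, by data processing. The latter is the sum of the single-site mutual informations minus the total mutual information. By the I–MMSE formula [22], it is at most $\frac12\int_0^sQ(u)\,du\le sQ(s)/2$. Pinsker's inequality concludes.

*Case $k\ge2$.* Interpolate linearly from $g_1$ to $g_2$. Let $\theta=\theta_g$ at a point of this segment, and let $\eta=\theta_{g_2-g_1}$. It suffices to bound the Fisher information along the segment by $Cs^kQ(s)$.

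Write $\mathcal O(\epsilon)$ for a function bounded by $C\epsilon e^{C|y|}$. Expanding $e^{\sqrt s\,ay-sa^2/2}$ in $\sqrt s$ gives
$$\eta=\mathcal O(s^{k/2}),\qquad\theta=\sqrt s\,b_1y+\mathcal O(s).$$
Moreover $1\pm\theta\ge e^{-2|y|-1}$ and $\int\eta p=\int y\eta p=0$. Taylor's formula then gives, for smooth $f$,
$$\Big|\int\eta f(\theta)\,p\Big|\le Cs^{k/2+1}\max_{l\le2}\ \sup_{|x|<1}(1-|x|)^5|f^{(l)}(x)|. \tag{8}$$

The density of $y$ relative to $p^{\otimes N}$ is $\mathcal Z=\mathbb E_\sigma\prod_i(1+\sigma_i\theta_i)$, where $\theta_i=\theta(y_i)$. The score is $\sum_iS_i$, with $S_i=\eta(y_i)\,\partial_{\theta_i}\log\mathcal Z$.

For the diagonal terms, let $m_i$ be the mean of $\sigma_i$ given all observations except $y_i$. Then
$$\mathbb ES_i^2=\mathbb E\Big[m_i^2\int\frac{\eta^2p}{1+m_i\theta}\Big]\le Cs^k\,\mathbb Em_i^2 .$$
By the simulation above, $\sum_i\mathbb Em_i^2\le Q(s)$.

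For $i\ne i'$, condition on all observations except $y_i$ and $y_{i'}$. Let $m,m'$ be the conditional means of the two spins and $\gamma_{ii'}\ge0$ their conditional covariance. The density of $(y_i,y_{i'})$ relative to $p\otimes p$ is
$$\mathcal D=(1+m\theta)(1+m'\theta')+\gamma_{ii'}\theta\theta',\qquad (1-|\theta|)(1-|\theta'|)\le\mathcal D\le4 .$$
One checks that $\partial_\theta\mathcal D\,\partial_{\theta'}\mathcal D=(mm'+\gamma_{ii'})\mathcal D-\gamma_{ii'}$. Since $\int\eta p=0$, the conditional mean of $S_iS_{i'}$ is
$$-\gamma_{ii'}\iint\frac{\eta\eta'}{\mathcal D}\,p\,p'.$$
Applying (8) in each variable bounds its absolute value by $Cs^{k+2}\gamma_{ii'}$.

The covariance of the two spins given all of $y$ is $\gamma_{ii'}(1-\theta^2)(1-\theta'^2)/\mathcal D^2$. Its conditional mean is at least $c\gamma_{ii'}$. Therefore
$$\sum_{i\ne i'}\mathbb E\gamma_{ii'}\le C\,\mathbb E\operatorname{Var}\Big(\sum_i\sigma_i\,\Big|\,y\Big)\le CN/s,$$
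where the last bound uses the estimator $\sum_i(y_i-\mathbb Ey_i)/(\sqrt s\,b_1)$. The off-diagonal terms thus total at most $CNs^{k+1}\le Cs^kQ(s)$. ∎

### A.3 When the classes are separated

**Lemma A2.** Let $W\ne0$ be positive semidefinite with nonnegative entries, and suppose $\operatorname{tr}(WG)\ge(1+c)\operatorname{tr}W$. Then
$$\frac1{\mathsf d(t)}-1\le C\,\frac{\operatorname{tr}W^2+s\operatorname{tr}(WGW)}{s^{k+1}\operatorname{tr}(WG)^2}+C\,\frac{\operatorname{tr}(WGWG)}{\operatorname{tr}(WG)^2}.$$

*Proof.* Let $\mathrm{He}_k$ be the monic Hermite polynomial, and set
$$U_i=\mathrm{He}_k(y_i)-s^{k/2}\!\int a^k\,d\nu,\qquad U_i'=y_i-\sqrt s\!\int a\,d\nu,\qquad T=\sum_{i\ne i'}W_{ii'}U_iU'_{i'} .$$
Given $\sigma$, the pairs $(U_i,U_i')$ are independent and have bounded moments. In class $r$, their means are $s^{k/2}b_{r,k}\sigma_i$ and $\sqrt s\,b_{r,1}\sigma_i$.

The means of $T$ in the two classes therefore differ by some $D$ with $|D|\ge cs^{(k+1)/2}\operatorname{tr}(WG)$. Expanding around the conditional means gives
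$$\mathbb E\operatorname{Var}(T\mid\sigma)\le C\big(\operatorname{tr}W^2+s\operatorname{tr}(WGW)\big).$$

Lebowitz's inequality [21] states that $\mathbb E\sigma_1\sigma_2\sigma_3\sigma_4\le G_{12}G_{34}+G_{13}G_{24}+G_{14}G_{23}$. It gives
$$\operatorname{Var}\mathbb E[T\mid\sigma]\le Cs^{k+1}\operatorname{tr}(WGWG).$$

Finally, center $T$ at the midpoint of its two means and apply Cauchy–Schwarz with weight $|P_1-P_2|$. This yields $D^2\le\mathsf d(t)\,(D^2+2\operatorname{Var}_1T+2\operatorname{Var}_2T)$, and the lemma follows. ∎

### A.4 Proofs of Theorems 1 and 2

*Theorem 1.* The upper bound is Lemma A1 combined with (6). In Lemma A2, the second ratio is always at most one.

If $\Psi\ge2Ns^{k+1}$, take $W=W_s$. Then $\operatorname{tr}W\le sN\le\frac12\operatorname{tr}(WG)$ by (6). Also $W\preceq sG$ and $\|W\|\le\Gamma-1$. So the first ratio is at most $\Gamma/(s^k\operatorname{tr}(WG))\le\Gamma/\Psi$.

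Otherwise, let $W$ consist of a $2\times2$ block of ones on each of the given pairs. The first ratio is then at most $C/(Ns^{k+1})\le C/\Psi$. ∎

*Theorem 2.* Lemma A1 and (7) give $\mathsf d^2\le CNs^{k+\rho}$.

Conversely, suppose $Ns^{k+\rho}\to\infty$. By monotonicity we may assume $s\to0$. Put $R=s^{-1/(d-2\Delta)}$, so that $R^d=s^{-1-\rho}=o(N)$. Partition the torus into boxes with sides comparable to $R$. Let $W_{ii'}=1$ if $i$ and $i'$ lie in the same box, and $W_{ii'}=0$ otherwise. Then
$$\operatorname{tr}W=N,\qquad\operatorname{tr}(WG)\asymp N/s,\qquad \operatorname{tr}W^2\asymp s\operatorname{tr}(WGW)\asymp NR^d .$$
The first ratio in Lemma A2 is $O(1/(Ns^{k+\rho}))$.

The normalized magnetizations of two boxes $l$ boxes apart have covariance $O((1+l)^{-2\Delta})$. So the second ratio is $O((R/L)^{4\Delta})$. Both ratios tend to zero. ∎

The same argument, with $k=1$ and $a=\sigma$, compares the planar Ising models at $\beta_c$ and at a fixed $\beta<\beta_c$. By Griffiths' inequality, (7) and the variance bounds hold for both classes. The mean of $T$ is of order $N$ at $\beta_c$, and is $O(Ns)$ at $\beta$ because the susceptibility is finite. This gives $t_S=t_*+O(1)$, as stated in Section 4.

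## Appendix B. 2D Ising mixtures

### B.1 Known estimates

Let $\Lambda_R$ be a box of sup-norm radius $R$. Write $\langle\cdot\rangle^\pm_R$ and $\langle\cdot\rangle^{\rm free}_R$ for the Ising model in it with the indicated boundary condition. We use the following facts for $R\le L$, uniformly in the critical window.

* **(I1)** In the FK–Ising model, an annulus of fixed aspect ratio contains a dual circuit with probability at least $c$, under any boundary condition. Events on opposite sides of it are independent up to a constant factor.
* **(I2)** $\langle\sigma_0\rangle_R^+\asymp R^{-1/8}$, and $G_{ii'}\asymp(1+|i-i'|)^{-1/4}$ on the torus.
* **(I3)** For an edge $e$ at the center, $\langle\varepsilon_e\rangle_R^+-\langle\varepsilon_e\rangle^{\rm free}_R\le C/R$.
* **(I4)** $\operatorname{Var}H=\frac8\pi L^2\log L+O(L^2)$ on the torus.

At $\beta_c$, (I1) and (I2) follow from [17], and (I3) from [18]. They persist below the correlation length, which is of order $|\beta-\beta_c|^{-1}$, by [19]. Estimate (I4) is from [20].

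We also use the theorem of [16]. For a positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries, a lower bound on crossing rectangles the short way implies a lower bound on crossing them the long way, uniformly in the scale.

We need the standard spin version of (I1).

**(M)** *If the field vanishes on $\Lambda_{2R}\setminus\Lambda_R$, the joint law of the spins inside and outside this annulus is within a constant factor of a product. Each factor depends only on the fields on its own side.*

To see this, fix the boundary spins $\tau,\tau'$ of the annulus. Its partition function is proportional to the probability, under the wired FK measure $\phi$, that no open path joins opposite boundary spins. Cut the annulus into three rings. Let $\mathcal E_\tau$ and $\mathcal E_{\tau'}$ be this decreasing event restricted to the inner and outer ring.

The full event implies $\mathcal E_\tau\cap\mathcal E_{\tau'}$. Conversely, it is implied by $\mathcal E_\tau\cap\mathcal E_{\tau'}$ together with dual circuits in these two rings. By FKG and (I1), its probability is comparable to $\phi(\mathcal E_\tau)\phi(\mathcal E_{\tau'})$. This proves (M).

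Iterating (M) over dyadic annuli shows that the boundary spins of $\Lambda_D$ change the law in $\Lambda_R$ by at most $C(R/D)^c$ in total variation. We may take $c<1$.

Finally, for every configuration outside,
$$\big|\mathbb E[\varepsilon_e\mid\text{spins outside the interior of }\Lambda_{2R}]-\mathbb E\varepsilon_e\big|\le C/R. \tag{9}$$
Indeed, the function $\langle\varepsilon_e\rangle_R^+-\mathbb E[\varepsilon_e\mid\text{spins on }\partial\Lambda_R]$ is nonnegative by the Griffiths–Ginibre inequalities. Its mean is at most $C/R$ by (I3). By (M), so is its conditional mean given the spins outside $\Lambda_{2R}$.

### B.2 Magnetization controls all observables

Take two independent samples $\sigma,\sigma'$ in the same field $h$. Mark each edge independently with probability $1-e^{-4\beta}$. Call a marked edge *positive* if $(\sigma,\sigma')=(+,-)$ at both ends, and *negative* if $(\sigma,\sigma')=(-,+)$ at both ends.

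Given $\sigma+\sigma'$, the variables $(\sigma-\sigma')/2$ form a zero-field Ising model with coupling $2\beta$ on the disagreement set. The positive and negative edges are its FK representation. So, given the clusters, their signs are independent and fair.

Write $\leftrightarrow$ for connection by positive edges. Let $F$ and $F'$ depend on the spins in disjoint sets $B$ and $B'$. Flipping the clusters that meet $B$ gives
$$\operatorname{Cov}_h(\sigma_i,\sigma_{i'})=4\,\mathbb P(i\leftrightarrow i'),\qquad|\operatorname{Cov}_h(F,F')|\le4\|F\|_\infty\|F'\|_\infty\,\mathbb P(B\leftrightarrow B'). \tag{10}$$

Similarly, give $\sigma$ a plus boundary and $\sigma'$ a minus boundary. Then $i$ is connected to the boundary with probability $\frac12(\langle\sigma_i\rangle^+-\langle\sigma_i\rangle^-)$.

Positive edges are increasing functions of $(\sigma,-\sigma')$ and of the marks. Hence they are positively associated.

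In zero field, positive circuits have probability bounded below. To see this, use the $(+,-)$ boundary condition on $\Lambda_{4R}$. The Markov property and monotonicity give
$$\langle\sigma_0\rangle^+_{4R}\le\langle\sigma_0\rangle_R^+\;\mathbb P(\partial\Lambda_R\leftrightarrow\partial\Lambda_{2R}).$$
By (I2), the annulus is crossed with probability at least $c$. By (M), the same holds for two copies of the infinite-volume plus state. For that measure, [16] and positive association give a positive circuit in an annulus of aspect ratio two with probability at least $c$.

For a box $B$ of radius $R$, let $lB$ be the concentric box of radius $lR$, and let $\Sigma_B=\sum_{i\in B}\sigma_i$. Define
$$\omega_B=\langle\Sigma_B\rangle^+_{8B,h}-\langle\Sigma_B\rangle^-_{8B,h}\ge0 .$$

**Lemma B1.** Let $B,B'$ have radius $R<L/16$, with $8B$ and $8B'$ disjoint. Suppose $h$ is finite on $B\cup B'$ and vanishes on $8B\setminus B$ and $8B'\setminus B'$. Put $\pi(h)=\mathbb P(2B\leftrightarrow2B')$. Then
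$$\operatorname{Cov}_h(\Sigma_B,\Sigma_{B'})\ge c\,\pi(h)\,\omega_B\,\omega_{B'} .$$
Changing $h$ inside $B\cup B'$ changes $\pi(h)$ by at most a constant factor.

*Proof.* The event defining $\pi$ does not depend on the interiors of $2B$ and $2B'$. So the last assertion follows from (M).

For $i\in B$, let $\mathcal A_i$ be the event that $i\leftrightarrow\partial(4B)$ and that a positive circuit surrounds $2B$ inside $4B$. The circuit is shielded from the fields by two annuli. By (M), it has probability at least $c$.

Also by (M), the connection $i\leftrightarrow\partial(4B)$ has probability at least $c$ times its probability under the $(+,-)$ boundary condition on $8B$. Positive association gives $\sum_{i\in B}\mathbb P(\mathcal A_i)\ge c\,\omega_B$.

By planarity, the events $\mathcal A_i$, $\mathcal A_{i'}$ and $\{2B\leftrightarrow2B'\}$ together imply $i\leftrightarrow i'$. Apply positive association once more, sum over $i\in B$ and $i'\in B'$, and use (10). ∎

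If $h$ also vanishes on $B\cup B'$, then $\omega_B,\omega_{B'}\ge cR^{15/8}$ by (I2). Let $D$ be the distance between the boxes. Combining Lemma B1 with (1) and (10) gives
$$|\operatorname{Cov}_h(F,F')|\le C\|F\|_\infty\|F'\|_\infty(R/D)^{1/4}, \tag{11}$$
whatever the fields are outside $8B\cup8B'$.

### B.3 Proof of Theorem 3

**Part (a).** Given $\mathcal S_j$, the interiors of the blocks are independent, also under the posterior. By (1) and (I2), the posterior covariance has operator norm at most $C2^{7j/4}$. Apply (3).

**Part (b).** We may assume that each $F_B$ is centered. If $2^{j+6}>L$, there are boundedly many blocks and Cauchy–Schwarz suffices.

*Reduction to bounded functions.* Put $R=2^{j+1}$. Associate with each block the box of radius $R$ centered at its lower left corner. From now on, $B$ denotes that box.

Split the boxes into $64^2$ families, in each of which the boxes $8B$ are disjoint. By the triangle inequality, it suffices to treat one family.

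Let $\bar F_B$ be the conditional mean of $F_B$ given the spins outside the interior of $B$. The differences $F_B-\bar F_B$ are orthogonal, so their sum has variance at most $\sum_B\operatorname{Var}F_B$. The function $\bar F_B$ depends only on spins in $B$, and by (M),
$$u_B:=\|\bar F_B\|_\infty\le C\sqrt{\operatorname{Var}F_B}.$$
It remains to prove that $\mathbb E\operatorname{Var}(\sum_B\bar F_B\mid y)\le C\sum_Bu_B^2$.

*Discarding information.* Keep only the observations in the boxes of the family. Add noise to lower their signal-to-noise ratio to $s'=\epsilon R^{-7/4}\le s$, where $\epsilon$ is a small constant. Call the result $y'$. This can only increase the mean posterior variance. The posterior field $h=\sqrt{s'}\,y'$ satisfies the hypotheses of Lemma B1 for every pair of boxes.

*A lower bound on $\mathbb E\omega_B$.* Let $\mathbb E^\pm$ be the joint law of spins and observations in $8B$ with $\pm$ boundary. Put $f^\pm=\mathbb E^\pm[\Sigma_B\mid y'_B]$, so that $\omega_B=f^+-f^-$. By (I2),
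$$\mathbb E^+f^+=-\mathbb E^-f^-\ge cR^{15/8}.$$
By (M), the laws of $y'_B$ under $\mathbb E$, $\mathbb E^+$ and $\mathbb E^-$ have bounded density ratios. Hence (3) and (1) give
$$|\mathbb E^+f^--\mathbb E^-f^-|\le C\sqrt{\operatorname{Var}^-f^-}\le C\sqrt{s'R^{7/4}R^{15/4}}=C\sqrt\epsilon\,R^{15/8}.$$
For small $\epsilon$, we get $\mathbb E^+\omega_B\ge cR^{15/8}$. Since $\omega_B\ge0$, also $\mathbb E\omega_B\ge cR^{15/8}$.

*Summation.* Fix $B\ne B'$. Up to a constant factor, $\pi(h)$ depends only on the observations in the other boxes. By (M), the joint law of those observations, $y'_B$ and $y'_{B'}$ is comparable to a product. Lemma B1 and (10) therefore give
$$\mathbb E|\operatorname{Cov}_h(\bar F_B,\bar F_{B'})|\le C\,u_Bu_{B'}\,R^{-15/4}\,\mathbb E\operatorname{Cov}_h(\Sigma_B,\Sigma_{B'}).$$
We can estimate $\sum_Bu_B\Sigma_B$ by $\sum_Bu_B\sum_{i\in B}y_i'/\sqrt{s'}$. This shows that
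$$\sum_{B,B'}u_Bu_{B'}\,\mathbb E\operatorname{Cov}_h(\Sigma_B,\Sigma_{B'})\le\sum_B\frac{u_B^2|B|}{s'}\le CR^{15/4}\sum_Bu_B^2 .$$
The powers of $R$ cancel. Adding the diagonal terms completes the proof. ∎

### B.4 The energy across scales

Define the coarse-grained energy
$$\mathcal H_j=\mathbb E[H\mid\mathcal S_j]-\mathbb EH .$$

**Lemma B2.** Let $X$ be the conditional mean, given $\mathcal S_j$, of a sum of $\varepsilon_e$ over edges in a square of side at most $2^{j+1}$. Let $\mathcal G$ be generated by any subset of the spins on $\mathbb G_j$. Then $\operatorname{Var}(X\mid\mathcal G)\le C4^j$ for every value of these spins.

*Proof.* The $O(2^j)$ edges within bounded distance of the grid contribute $O(2^j)$ to the standard deviation. Sort the other edges into layers, according to the dyadic $q$ for which their distance to the grid lies in $[q,2q)$.

In layer $q$, replace $\varepsilon_e$ by its centered conditional mean given the spins outside the interior of a box of radius $q/64$ around $e$. This changes $X$ only by a constant. By (9), each new term is $O(1/q)$.

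Group these terms into $O(2^j/q)$ functions. Each is bounded by $Cq$ and depends on a box of radius $q/32$, whose eightfold enlargement avoids the grid. These boxes lie along boundedly many segments. By (11), the conditional variance of the layer is at most
$$Cq^2(2^j/q)^{7/4}=C4^j(q/2^j)^{1/4}.$$
Conditional expectation does not increase variance, and the square roots of these bounds sum to $O(2^j)$. ∎

**Lemma B3.** For every value of the grid spins,
$$\operatorname{Var}(\mathcal H_{j-1}\mid\mathcal S_j)\le CN,\qquad\operatorname{Var}(H\mid\mathcal S_j)=\tfrac8\pi N\log2^j+O(N).$$

*Proof.* Given $\mathcal S_l$, the increment $\mathcal H_{l-1}-\mathcal H_l$ is a sum of independent centered terms, one for each $l$-block $B$. Write the variance of this term as $4^l\zeta_B$. The function $\zeta_B$ depends only on the boundary spins of $B$, and $\zeta_B\le C$ by Lemma B2. This proves the first bound.

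For $l<j$, let $\bar\zeta_l$ be the mean of $\zeta_B$ in the infinite-volume plus state at $\beta$. It does not depend on $L$. By the iterated form of (M),
$$\mathbb E[\zeta_B\mid\mathcal S_j]=\bar\zeta_l+O\big((1+2^{-l}\operatorname{dist}(B,\mathbb G_j))^{-c}\big).$$
The error averages to $O(2^{-c(j-l)})$ over the $l$-blocks. Martingale increments are orthogonal, so
$$\operatorname{Var}(H\mid\mathcal S_j)=N\sum_{1\le l<j}\bar\zeta_l+O(N). \tag{12}$$

Now apply (12) on the torus of side $2^j$, whose critical window also contains $\beta$. On that torus, $\operatorname{Var}\mathcal H_j\le C4^j$ by Lemma B2. Comparison with (I4) gives
$$\sum_{1\le l<j}\bar\zeta_l=\tfrac8\pi\log2^j+O(1),$$
which proves the second statement. ∎

### B.5 Proofs of Theorem 4 and Corollary 5

Given $t$, let $j$ be the largest integer at most $n$ with $2^j\le e^{8t/7}$. Then
$$V_j:=\tfrac8\pi N\log(L/2^j)=V(t)+O(N).$$
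By Lemma B3 and (I4), $\operatorname{Var}\mathcal H_j=V_j+O(N)$.

*The fine scales are erased.* If $j\ge1$, then $s2^{7j/4}\le C$. For $1\le l\le j$, apply Theorem 3(a) at level $l$ to $\mathcal H_{l-1}-\mathcal H_l$. By Lemma B3, the resulting bound is $CN2^{7(l-j)/4}$. Use Jensen's inequality to pass from $\mathcal S_l$ to $\mathcal S_j$, and sum the square roots. For every value of the grid spins, this gives
$$\operatorname{Var}\big(\mathbb E[H\mid y,\mathcal S_j]\,\big|\,\mathcal S_j\big)\le CN. \tag{13}$$
For $j=0$ the left side is zero.

*The coarse scales are recovered.* Assign each edge to one $j$-block containing it. By Lemma B2, $\mathcal H_j$ is then a sum of block functions, each of variance $O(4^j)$. If $j<n$, then $s2^{7j/4}\ge2^{-7/4}$, so Theorem 3(b) gives
$$\mathbb E\operatorname{Var}(\mathcal H_j\mid y)\le CN. \tag{14}$$
For $j=n$, (14) follows from $\operatorname{Var}\mathcal H_n\le CN$.

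**Part (i).** The Fisher information is $\operatorname{Var}\mathbb E[H\mid y]$. Put $X=\mathbb E[H\mid y,\mathcal S_j]$. By (13), $\operatorname{Var}X=\operatorname{Var}\mathcal H_j+O(N)$. By (13) and (14),
$$\operatorname{Var}X-\operatorname{Var}\mathbb E[H\mid y]=\mathbb E\operatorname{Var}(X\mid y)=O(N).$$
This proves (i).

**The likelihood ratio of the grid.** Let $\mathcal L_j(u)$ be the likelihood ratio of $P_{\beta+u}$ to $P_\beta$ on $\mathcal S_j$. Then
$$\log\mathcal L_j(u)=\log\mathbb E_\beta[e^{uH}\mid\mathcal S_j]-\log\mathbb E_\beta e^{uH}.$$
Its first derivative at $u=0$ is $\mathcal H_j$. Its second derivative is
$$\operatorname{Var}_{\beta+u}(H\mid\mathcal S_j)-\operatorname{Var}_{\beta+u}H=-V_j+O(N).$$
So, as long as $\beta+u$ lies in the window, we have the pointwise expansion
$$\log\mathcal L_j(u)=u\mathcal H_j-\tfrac12u^2V_j+O(u^2N). \tag{15}$$

Likelihood ratios have mean one and form a martingale. Hence, for $l\le j$,
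$$\mathbb E\,e^{u\mathcal H_j}=e^{u^2V_j/2+O(u^2N)},\qquad\mathbb E\big[e^{u(\mathcal H_l-\mathcal H_j)}\mid\mathcal S_j\big]=e^{u^2(V_l-V_j)/2+O(u^2N)}. \tag{16}$$
Take $u$ to be any fixed multiple of $\delta$, and recall that $N\delta^2\to0$. For the times in (iii), (16) gives convergence of the joint Laplace transforms. Thus the corresponding variables $\delta\mathcal H_j$ converge jointly to $\mathsf B_{v_l}$.

**Part (iii).** Fix one of these times and put $u=\mu\delta$. Let $\mathcal L^y$ and $\mathcal L^{y,j}$ be the likelihood ratios for $y$ and for $(y,\mathcal S_j)$.

The left side of (13) is the Fisher information of the conditional law of $y$ given $\mathcal S_j$. The bound holds for all grid spins and all intermediate temperatures. Integrating in temperature gives
$$\|\mathcal L^{y,j}-\mathcal L_j(u)\|_{L^1(P_\beta)}\le C|u|\sqrt N\to0 .$$

Now let
$$\hat{\mathcal L}=\exp\big(u\,\mathbb E[\mathcal H_j\mid y]-u^2V_j/2\big).$$
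By (14) and (15), $\log\mathcal L_j(u)-\log\hat{\mathcal L}\to0$ in probability. By (16) and Jensen's inequality, both $\mathcal L_j(u)$ and $\hat{\mathcal L}$ are bounded in $L^2$. So their difference tends to zero in $L^1$.

Since $\hat{\mathcal L}$ is a function of $y$ and $\mathcal L^y=\mathbb E[\mathcal L^{y,j}\mid y]$, it follows that
$$\|\mathcal L^y-\mathcal L_j(u)\|_{L^1(P_\beta)}\to0. \tag{17}$$
The variables $\log\mathcal L_j(u)$ are tight. Therefore
$$\log\mathcal L^y=u\mathcal H_j-\tfrac12u^2V_j+o(1)$$
in probability, which proves (iii).

**Part (ii).** It suffices to consider sequences of times along which $\delta^2V(t)\to v\in[0,\infty]$. If $v<\infty$, then (17) and uniform integrability give
$$\mathsf d(t)=\tfrac12\mathbb E|\mathcal L^y-1|\to\tfrac12\mathbb E\big|e^{\mathsf B_v-v/2}-1\big|=\operatorname{erf}\sqrt{v/8}.$$
If $v=\infty$, compare $t$ with the later time at which $\delta^2V$ equals a large constant. Since $\mathsf d$ is non-increasing, $\mathsf d(t)\to1$. ∎

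**Corollary 5.** Separation at fixed times follows from (ii), since $\delta^2V(t)\to\infty$.

A U-turn produces a posterior sample given $x_t$. It can be generated by drawing a label from $P(\cdot\mid x_t;t)$ and then sampling within that class. The resulting pair has the law of a label and its sample. So the Bayes attribution of the sample equals this label with probability tending to one. This remains true conditionally on the class of origin $r$, because $w_r>0$.

The required probability is therefore $\mathbb E_r\,P(r'\mid x_t;t)+o(1)$. Its limit follows from (iii), applied with $\beta=\beta_r$. ∎

## References

1. B. Achilli, M. Benedetti, G. Biroli, M. Mézard, *Theory of speciation transitions in diffusion models with general class structure*, arXiv:2602.04404.
2. G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard, *Dynamical regimes of diffusion models*, Nature Communications 15 (2024).
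3. G. Raya, L. Ambrogioni, *Spontaneous symmetry breaking in generative diffusion models*, NeurIPS 2023.
4. M. Li, S. Chen, *Critical windows: non-asymptotic theory for feature emergence in diffusion models*, ICML 2024.
5. F. Handke, D. Stančević, F. Koulischer, T. Demeester, L. Ambrogioni, *The entropic signature of class speciation in diffusion models*, arXiv:2602.09651.
6. J. Garnier-Brun, G. Biroli, M. Mézard, J.-P. Bouchaud, *Generative diffusion in long-range correlated landscapes: speciation cascade and the foam structure of the score*, arXiv:2611.02955.
7. L. M. Del Bono, G. Biroli, P. Charbonneau, M. Gabrié, *Critical slowing down in training diffusion models*, arXiv:2605.12597.
8. J. Cotler, S. Rezchikov, *Renormalizing diffusion models*, preprint (2023).
9. F. Caravenna, R. Sun, N. Zygouras, *Polynomial chaos and scaling limits of disordered systems*, J. Eur. Math. Soc. 19 (2017).
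10. J. Ding, F. Huang, A. Xia, *A phase transition and critical phenomenon for the two-dimensional random field Ising model*, preprint (2023).
11. C. Garban, A. Kupiainen, *Energy field of critical Ising model and examples of singular fields in QFT*, preprint (2025).
12. J. Ding, J. Song, R. Sun, *A new correlation inequality for Ising models with external fields*, Probab. Theory Related Fields 186 (2023).
13. R. Bauerschmidt, B. Dagallier, *Log-Sobolev inequality for near critical Ising models*, Comm. Pure Appl. Math. 77 (2024).
14. Y. Chen, R. Eldan, *Localization schemes: a framework for proving mixing bounds for Markov chains*, FOCS 2022.
15. M. Aizenman, M. Harel, R. Peled, *Exponential decay of correlations in the 2D random field Ising model*, J. Stat. Phys. 180 (2020).
16. L. Köhler-Schindler, V. Tassion, *Crossing probabilities for planar percolation*, Duke Math. J. 172 (2023).
17. H. Duminil-Copin, C. Hongler, P. Nolin, *Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model*, Comm. Pure Appl. Math. 64 (2011).
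18. C. Hongler, S. Smirnov, *The energy density in the planar Ising model*, Acta Math. 211 (2013).
19. H. Duminil-Copin, I. Manolescu, *Planar random-cluster model: scaling relations*, Forum Math. Pi 10 (2022).
20. A. E. Ferdinand, M. E. Fisher, *Bounded and inhomogeneous Ising models. I. Specific-heat anomaly of a finite lattice*, Phys. Rev. 185 (1969).
21. J. L. Lebowitz, *GHS and other inequalities*, Comm. Math. Phys. 35 (1974).
22. D. Guo, S. Shamai, S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory 51 (2005).
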